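# Unequal Speed-Ups Can Decrease the Data Offloading Ratio in D2D Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Song and Letaief showed that the data offloading ratio of a device-to-device (D2D) caching network grows when all users multiply their speeds by a common factor. Their analysis uses exponential contact and inter-contact times and a beta approximation. We determine how much of this conclusion survives when the factors differ, for single-hop delivery at a fixed rate. Let $r<1$ be the download time of a file divided by the deadline. We construct two users, moving independently in the plane, whose contacts follow the exponential model exactly under every common speed-up, with an offloading ratio of at least $1/4$. Under any fixed pair of unequal factors, their ratio is $O(1/\ln(1/r))$ as $r\to0$. We also prove a matching bound for random factors. Let the trajectories be independent and stationary, and let the factors be independent and uniform on $[s,(1+\epsilon)s]$, with $s\ge1$ and $0<\epsilon\le1$. The worst-case fraction of the offloading ratio retained in expectation is then $\Theta(\min\{1,s/\ln(1/r)\})$, with absolute constants. This fraction tends to one when $s/(1+\ln(1/r))\to\infty$.

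## I. Introduction

In a D2D caching network, a user collects a requested file from the devices it meets before a deadline, and the base station supplies the rest. Faster users meet more often but part sooner, so the net effect of speed is not obvious.

Simulations in [3] indicated that speed helps. The opposite effect was found in [4], where a file must be delivered within a single contact. Wang, Zhang, Song and Letaief [1] accounted for both the frequency and the duration of contacts, using exponential alternating renewal processes. Under a beta approximation, they proved that the offloading ratio of a homogeneous network increases with speed. The journal version [2] allows different parameters for different pairs.

Both [1] and [2] rest on one lemma: when *every* user travels its path $s$ times faster, all contact and inter-contact times shrink by the factor $s$. Users rarely speed up by exactly the same factor, however. Since the mean communication time of independent stationary users does not depend on their speeds, one might expect the conclusion to tolerate a mismatch.

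In this paper, we show that it need not, even when the users satisfy the exponential model exactly at equal factors. In our example, every fixed unequal speed-up loses a factor of order at least $\ln(1/r)$, where $r$ is the download time divided by the deadline. We then consider independent factors that are uniform on $[s,(1+\epsilon)s]$, with $s\ge1$ and $0<\epsilon\le1$. For any number of independent stationary users and any placement, we prove that the expected loss factor is $O(1+\ln(1/r)/s)$, and the example shows that this is tight. As $r\to0$, the guaranteed fraction of the original ratio tends to zero for $s\ll\ln(1/r)$ and to one for $s\gg\ln(1/r)$. All results concern the exact offloading ratio.

The logarithm comes from the planar Kakeya problem. Contacts form a set in the plane of the two users' clocks, and the speed ratio is the direction in which this set is crossed. Falconer [5] showed that the projections of a planar set can be prescribed almost arbitrarily. Our Lemma 4 adapts the binary-digit constructions of Besicovitch sets due to Sawyer [6] and Keich [7]; see also Bishop [8]. The second-moment estimate for one helper follows the method of Córdoba [9] and Mattila [10]. The new steps are to realize such a set by independent continuous motions with exactly exponential contacts, and to obtain lower bounds that do not depend on the number of helpers.

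## II. System Model and Performance Metric

This section describes the mobility and delivery models, and defines the worst-case effect of a speed-up. Throughout, $K$ denotes an absolute constant whose value may change between occurrences.

### A. User Mobility Model

**Definition 1.** The *trajectories* $X_i=\{X_i(u),u\in\mathbb R\}$ of the $N_u$ users are mutually independent stationary processes with continuous paths in the plane. Under the *speed factors* $\mathbf s=(s_i)$, with every $s_i\ge1$, user $i$ is at $X_i(s_it)$ at time $t$. Two users are *in contact* when their distance is at most $1$.

The nominal speeds correspond to $\mathbf 1=(1,\dots,1)$, and the speed change of [1, Lemma 2] corresponds to $s\mathbf 1$. A pair of users has an *exponential timeline with parameters $(\lambda^C,\lambda^I)$* if its contact indicator is the stationary alternating renewal process whose contact and inter-contact times are independent and exponential, with rates $\lambda^C$ and $\lambda^I$. This is the model of [1].

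### B. Caching and File Transmission Model

We keep the delivery model of [1]. Each file has size $C$. The indicator $x_{i,f}$ records whether user $i$ caches file $f$, and $p_{i,f}$ is the probability that it requests $f$. For a request that misses the local cache, the users holding the file are called *helpers*. Until the deadline $T^d$, the requester downloads at rate $R$ whenever it is in contact with at least one helper. We choose the time unit so that $T^d=1$, and write
$$r=\frac{C}{RT^d}\in(0,1),\qquad L=\ln\frac1r .$$

### C. Performance Metric

The *communication time* $T^c_{i,f}(\mathbf s)$ is the time in $[0,1]$ during which user $i$ is in contact with a helper for $f$. The data offloading ratio is
$$\mathcal P(\mathbf s)=\frac1{N_u}\sum_{i,f}p_{i,f}\Big\{x_{i,f}+(1-x_{i,f})\,\mathbb E\min\big(1,T^c_{i,f}(\mathbf s)/r\big)\Big\}.\tag{1}$$

By independence and stationarity, $\mathbb ET^c_{i,f}(\mathbf s)$ does not depend on $\mathbf s$. Since $T^c\le\min(1,T^c/r)\le T^c/r$, we always have $\mathcal P(\mathbf s)\ge r\mathcal P(\mathbf 1)$.

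For one prescribed pair $s_0\ne s_1$, a simple resonance attains this bound. Let each of two users request a file held only by the other. Put them on a circular track, with independent uniform starting points, so that contact means a separation of at most $r/2$ turns. Give them angular speeds of $s_1/|s_1-s_0|$ and $s_0/|s_1-s_0|$ turns per unit time. They gain exactly one lap on each other per deadline, so $\mathcal P(\mathbf 1)=1$. After the speed-up their separation is constant, so $\mathcal P(\mathbf s)=r$.

Such a resonance is tuned to one speed ratio. To measure the loss that persists without tuning, we draw the factors at random.

**Definition 2.** Let $s\ge1$ and $0<\epsilon\le1$. Put $\mathbf S=s\mathbf V$, where the $V_i$ are uniform on $[1,1+\epsilon]$ and independent of each other and of the trajectories. The *guaranteed retention* is
$$\Gamma(r,s,\epsilon)=\inf\frac{\mathbb E\,\mathcal P(\mathbf S)}{\mathcal P(\mathbf 1)}.$$
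The infimum is over all finite networks as in Definition 1, and all placements and request probabilities with $\mathcal P(\mathbf 1)>0$.

## III. Data Offloading Ratio Analysis

A speed-up can hurt only by concentrating the same mean communication time in fewer request windows. In this section, we first bound this concentration, and then derive two lower bounds on the offloading ratio.

### A. Communication Time Analysis

Fix a request, with requester $0$ and helpers $1,\dots,k$. For a function $F$ of their trajectories and $\mathbf z\in\mathbb R^{k+1}$, let $F(\mathbf z)$ be its value when each $X_j$ is replaced by $X_j(z_j+\cdot)$. These shifts preserve the joint law.

Let $H_j$ indicate that users $0$ and $j$ are in contact at time $0$. Put $N=\sum_jH_j$, $H=\min(1,N)$, and
$$A_{\mathbf s}=\frac1r\int_0^1H(t\mathbf s)\,dt,\qquad P(\mathbf s)=\mathbb E\min(1,A_{\mathbf s}),\qquad A=A_{\mathbf 1},\qquad m=P(\mathbf 1).$$

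We discount the contacts that are superfluous at nominal speed, and share the remaining weight among the helpers:
$$G=\frac Hr\int_0^1\frac{dx}{\max\{1,A(-x\mathbf 1)\}},\qquad g_j=\mathbb E\Big[\frac{H_j}{N}G\,\Big|\,X_0,X_j\Big],\qquad \phi=\sum_{j=1}^kg_j.\tag{2}$$
Here $0/0=0$. Also put $\bar g=\mathbb E[G\mid X_0]=\mathbb E[\phi\mid X_0]$. Conditional expectations are defined by integrating out the other trajectories, so they commute with shifts.

**Lemma 1.** We have $G\le H/r$ and $\mathbb EG=\mathbb E\phi=m$, and $\phi=0$ whenever $H=0$. Each $F\in\{G,\bar g,g_1,\dots,g_k\}$ satisfies
$$0\le F\le\frac1r,\qquad \int_IF(\mathbf z+t\mathbf 1)\,dt\le|I|+1\tag{3}$$
for every $\mathbf z$ and every interval $I$. Moreover, $\mathbb E\phi^2\le2m/r$, and for $W\ge1$,
$$\int_0^W\mathbb E[\phi\cdot\phi(t\mathbf V)]\,dt\le(10W+2L)\,m.\tag{4}$$

*Proof.* See Appendix A. ∎

The next lemma shows that a bounded multiple of $\phi$ dominates nearly all of $G$, however many helpers there are.

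**Lemma 2.** For $0<\eta\le1/2$, the function $G'=\min(G,36\eta^{-3}\phi)$ satisfies $\mathbb EG'\ge(1-4\eta)m$.

*Proof.* See Appendix B. ∎

### B. Data Offloading Ratio Bounds

**Proposition 1.** For every network and every $\mathbf S$ as in Definition 2,
$$\mathbb E\left[\frac{\mathcal P(\mathbf 1)}{\mathcal P(\mathbf S)}\right]\le22+\frac{4L}s,\tag{5}$$
$$\mathbb E\,\mathcal P(\mathbf S)\ge\left[1-K\Big(\frac{1+L}{s}\Big)^{1/10}\right]\mathcal P(\mathbf 1).\tag{6}$$

*Proof.* See Appendix C. ∎

**Remark.** No logarithm arises for a common factor. By Lemma 1, $\int_0^1G(ts\mathbf 1)\,dt$ has mean $m$ and is at most $\min(A_{s\mathbf 1},1+1/s)$. Hence $\mathcal P(s\mathbf 1)\ge\frac{s}{s+1}\mathcal P(\mathbf 1)$. The next section shows that the logarithm is unavoidable for every $\epsilon>0$.

## IV. Effect of Unequal User Speeds

In this section, we construct trajectories that obey the exponential model at equal factors, and then evaluate them at unequal factors. We identify the plane with $\mathbb C$ and write $e(y)=\exp(2\pi\mathrm iy)$ for $y\in\mathbb T=\mathbb R/\mathbb Z$.

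### A. Trajectory Construction

The requester will travel around a circle of radius $1/2$. A helper will cover a sequence of arcs of this circle, in a frame that rotates at the requester's nominal speed.

**Definition 3.** The *band* with start $b$, sweep time $v>0$, duration $\xi>0$ and arc $[c,c+w]$, where $0<w\le1$, is
$$\{(b+vz+\xi z',\;c+wz):0\le z,z'\le1\}\subset\mathbb R\times\mathbb T .$$
Its *time span* is $[b,b+v+\xi]$.

**Lemma 3.** Suppose finitely many bands have disjoint time spans inside $(0,\Lambda)$. There is a continuous, piecewise smooth path $Z:[0,\Lambda]\to\mathbb C$, with $|Z|\le2$ and $Z(0)=Z(\Lambda)=2$, such that $|Z(u)-e(y)/2|\le1$ exactly when $(u,y)$ lies in a band.

*Proof.* At each time in its span, a band covers an arc whose center $c$ and half-length $a\in[0,1/2]$ vary continuously and piecewise linearly. Set $Z=D(a)e(c)$, where
$$D(a)=\tfrac12\cos2\pi a+\sqrt{1-\tfrac14\sin^22\pi a}\in[\tfrac12,\tfrac32].$$
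The squared distance from $Z$ to $e(y)/2$ is $D^2+\frac14-D\cos2\pi(y-c)$. It increases strictly with the distance from $y$ to $c$ in $\mathbb T$, and equals $1$ at distance $a$.

At both ends of a span, $a=0$ and $|Z|=3/2$. In the gaps, move radially to the circle $|Z|=2$, along that circle, and radially to the next required point. No contact occurs while $|Z|>3/2$. ∎

The next lemma supplies the times at which the arcs are visited. It is a variant of the constructions in [6]–[8], with coefficients chosen to treat every nonzero slope. Put
$$\mu(\vartheta)=\max\{|\vartheta|^{1/2},|\vartheta|^{-1/2}\}.$$

**Lemma 4.** Let $p\ge1$ be an integer and $n=4^p$. There are $\tau_0,\dots,\tau_{n-1}\in[-6,6]$ such that, for every $\vartheta\ne0$, the set
$$E_\vartheta=\bigcup_{a=0}^{n-1}\Big\{y\in\mathbb R:\Big|y-\frac an+\vartheta\tau_a\Big|\le\frac{1+|\vartheta|}n\Big\}$$
has Lebesgue measure satisfying $\min(1,|E_\vartheta|)\le K\mu(\vartheta)/p$.

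*Proof.* See Appendix D. ∎

Now fix $\epsilon>0$ and positive rates $\lambda^C,\lambda^I$ with
$$\beta:=\lambda^C\min(1,1/\lambda^I)>1.$$
This says that the mean contact time is shorter than both the deadline and the mean inter-contact time. Set
$$p=\Big\lceil\frac{\log_2\beta}{12}\Big\rceil,\quad n=4^p,\quad M=3n^2,\quad \ell=\frac{\beta^{2/3}}{\lambda^C},\quad h=\frac{\ell}{M+2},\quad \omega=\frac1{\epsilon Mh}.$$

A helper moves in cycles. To generate one cycle, draw the points $U_1<\dots<U_\nu$ of a Poisson process of rate $\lambda^I$ on $(0,\ell)$, and independent exponential marks $\xi_1,\dots,\xi_\nu$ of rate $\lambda^C$. Write $\Xi_l=\xi_1+\dots+\xi_l$. The cycle has length $\Lambda=\ell+\Xi_\nu$. It is *regular* if $\nu=1$, $h\le U_1<\ell-h$ and $\xi_1\le h$.

1. **Regular cycle.** Independently draw $B$ uniformly from $\{0,\dots,M-1\}$ and $Y$ uniformly from $\mathbb T$. For $0\le a<n$, put
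$$b_a=\big(3n\lfloor n\tau_a\rfloor+3a+B\big)\bmod M.\tag{7}$$
Band $a$ has start $h(1+b_a)$, sweep time $h$, duration $\xi_1$ and arc $[Y+a/n,\,Y+(a+1)/n]$.

2. **Irregular cycle.** If $\nu=0$, there are no bands. Otherwise divide $[0,\ell)$ into $(M+2)2^q$ equal half-open intervals. Take the least $q\ge0$ for which the intervals $J_l\ni U_l$ are distinct, nonadjacent, and neither first nor last. Band $l$ has start $\inf J_l+\Xi_{l-1}$, sweep time $|J_l|$, duration $\xi_l$ and arc $[Y_l,Y_l+1]$, where the $Y_l$ are independent and uniform on $\mathbb T$.

In both cases the time spans are disjoint and lie in $(0,\Lambda)$. In the first case, $b_a\equiv3a+B\pmod{3n}$, so the starts are at least $3h$ apart, while each span has length at most $2h$. In the second case, the gaps between the $J_l$ separate the spans. Lemma 3 therefore gives a path for each cycle.

Let $Z_1,\dots,Z_k$ be independent copies of the stationary process obtained by concatenating independent cycles. With further independent uniform phases $y_0,\dots,y_k\in\mathbb T$, define
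$$X_0(u)=\tfrac12e(\omega u+y_0),\qquad X_j(u)=e(\omega u+y_j)Z_j(u),\quad 1\le j\le k.\tag{8}$$
These trajectories are independent, stationary, continuous and piecewise smooth. They do not depend on the speed factors.

### B. Mobile User Speed

**Proposition 2.** For every $k\ge1$, $\epsilon>0$ and rates with $\beta>1$, the trajectories (8) have the following properties.

(i) Under any common factor $s$, the pairs $(0,1),\dots,(0,k)$ have independent exponential timelines with parameters $(s\lambda^C,s\lambda^I)$.

(ii) If $s_0,s_j\ge1$ and $\theta_j=s_0/s_j-1\ne0$, then
$$\Pr[\text{users $0$ and $j$ meet during }[0,1]]\le K\,\mu(\theta_j/\epsilon)\,\frac{s_j\lambda^I}{\ln\beta}.$$

*Proof.* See Appendix E. ∎

**Corollary 1.** For every $r\in(0,1)$ and $\epsilon>0$, there is a two-user network with an exponential timeline under every common factor, such that $\mathcal P(s,s)\ge1/4$ for all $s\ge1$, whereas
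$$\mathcal P(s_0,s_1)\le K\,\mu\Big(\frac{s_0/s_1-1}{\epsilon}\Big)\frac{s_1}{L}\qquad\text{for all unequal }s_0,s_1\ge1.\tag{9}$$

*Proof.* Take $k=1$, $\lambda^I=1$ and $\lambda^C=1/r$, so that $\ln\beta=L$. Let each user request a file cached only by the other. Then (9) follows from Proposition 2(ii).

Under a common factor $s$, the variable $D=A_{s\mathbf 1}$ has mean $a=1/(1+r)\in[1/2,1]$. The contact indicator has covariance $ra^2\exp(-st/(ra))$ at lag $t$, so $\operatorname{Var}D\le2a^3$. By Cauchy–Schwarz,
$$\mathbb E\min(1,D)\ge\mathbb E\frac D{1+D}\ge\frac{a^2}{a+a^2+2a^3}\ge\frac14.\qquad∎$$

Combining this example with Proposition 1 gives the order of the guaranteed retention for all parameter values.

**Proposition 3.** For $r\in(0,1)$, $s\ge1$ and $0<\epsilon\le1$,
$$\frac1{22+4L/s}\le\Gamma(r,s,\epsilon)\le\min\Big\{1,\frac{Ks}{L}\Big\}.$$
Thus $\Gamma=\Theta(\min\{1,s/L\})$. Moreover, $\Gamma\to1$ as $s/(1+L)\to\infty$, uniformly in $\epsilon$.

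*Proof.* The lower bound follows from (5) and Jensen's inequality. Static users show that $\Gamma\le1$, so the limit follows from (6).

In the network of Corollary 1, the variable $\vartheta=(S_0/S_1-1)/\epsilon$ lies in $[-1,1]$. Given $S_1$, its density is at most $S_1/s\le2$. Hence $\mathbb E\mu(\vartheta)\le8$, and (9) gives $\mathbb E\,\mathcal P(\mathbf S)\le Ks/L$. Since $\mathcal P(\mathbf 1)\ge1/4$, the upper bound follows. ∎

**Remark.** Corollary 1 does not contradict [1], because the timeline need not remain exponential at unequal factors. It shows that the common-factor assumption cannot be dropped, even if "increases" is weakened to "retains a constant fraction" and the factors are arbitrarily close.

## V. Conclusions

We studied how far the monotonicity result of [1] extends to users who speed up by different factors. Exactly exponential contact statistics at every common speed do not prevent an unbounded loss. For independent stationary users and independent uniform factors, the worst-case loss factor is $\Theta(1+\ln(RT^d/C)/s)$, and the guaranteed retention approaches one once $s$ is much larger than $1+\ln(RT^d/C)$. The example is a worst-case construction: its helpers follow intricate paths with no uniform speed bound, and its constants are not optimized. We have not determined the leading constant in Proposition 3 or the best exponent in (6).

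## Appendix

### A. Proof of Lemma 1

By (2), $G\le H/r$ and $g_j\le H_j/r$. Stationarity gives
$$\mathbb E\phi=\mathbb EG=\int_0^1\mathbb E\frac{H(x\mathbf 1)}{r\max(1,A)}\,dx=\mathbb E\frac A{\max(1,A)}=m.$$
Next,
$$G(t\mathbf 1)=\int_{t-1}^t\frac{H(t\mathbf 1)}{r\max\{1,A(v\mathbf 1)\}}\,dv.$$
As $t$ ranges over $I$, the variable $v$ ranges over an interval of length $|I|+1$. For each $v$, the integral over $t\in[v,v+1]$ is at most $1$. This proves (3) for $G$ on every sample path. Since $H_jG/N\le G$, taking conditional expectations proves it for $g_j$ and $\bar g$.

The $g_j$ are nonnegative, and different helpers are independent given $X_0$. Therefore
$$\mathbb E[\phi\cdot\phi(\mathbf z)]\le\mathbb E[\bar g\cdot\bar g(\mathbf z)]+\sum_j\mathbb E[g_j\cdot g_j(\mathbf z)].\tag{10}$$
Taking $\mathbf z=0$ gives $\mathbb E\phi^2\le2m/r$.

To prove (4), fix the trajectories. Since $\bar g$ depends only on $X_0$, (3) yields
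$$\int_0^W\bar g(t\mathbf V)\,dt\le\frac{WV_0+1}{V_0}\le2W.\tag{11}$$

Let $\gamma(u,w)$ be the value of $g_j$ when $X_0$ is shifted by $u$ and $X_j$ by $u+w$. With $\theta=V_j/V_0-1$,
$$\int_0^Wg_j(t\mathbf V)\,dt=\frac1{V_0}\int_0^{WV_0}\gamma(u,\theta u)\,du.$$
Given $V_0$, the variable $\theta$ has density $V_0/\epsilon$ on a subinterval of $[-\epsilon,\epsilon]$. The mean of this integral over $\mathbf V$ is thus at most $\int_0^{2W}u^{-1}\,dQ(u)$, where
$$Q(x)=\frac1\epsilon\int_0^x\int_{-\epsilon u}^{\epsilon u}\gamma(u,w)\,dw\,du.$$
The two bounds in (3) give, respectively,
$$Q(x)\le\frac{x^2}r,\qquad Q(x)\le\frac1\epsilon\int_{-\epsilon x}^{\epsilon x}\Big(x-\frac{|w|}\epsilon+1\Big)dw=x^2+2x.$$
Integrate by parts, using the first bound below $2r$ and the second above it:
$$\int_0^{2W}\frac{dQ(u)}u=\frac{Q(2W)}{2W}+\int_0^{2W}\frac{Q(x)}{x^2}\,dx\le4W+4+2\ln\frac Wr\le8W+2L.\tag{12}$$
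Insert (11) and (12) into (10). Since $\mathbb E\bar g=\sum_j\mathbb Eg_j=m$, we obtain (4).

### B. Proof of Lemma 2

For $x\in[0,1]$, put $N_x=N(x\mathbf 1)$, $\hat A=\max(1,A)$, and
$$G^x=\frac{H(x\mathbf 1)}{r\hat A},\qquad \phi^x=\sum_j\mathbb E\Big[\frac{H_j(x\mathbf 1)}{rN_x\hat A}\,\Big|\,X_0,X_j\Big].$$
Then $G=\int_0^1G^x(-x\mathbf 1)\,dx$ and $\phi=\int_0^1\phi^x(-x\mathbf 1)\,dx$. By concavity of the minimum and stationarity,
$$\mathbb EG'\ge\mathbb E\int_0^1\min(G^x,36\eta^{-3}\phi^x)\,dx.\tag{13}$$

From now on, condition on $X_0$. Write $m_0=\mathbb E\min(1,A)=\mathbb E\int_0^1G^x\,dx$ and $\nu_x=\mathbb EN_x$. Choose $a\ge1$ with $\Pr[\hat A<a]\le\eta\le\Pr[\hat A\le a]$.

By Markov's inequality, the event $\{\hat A\le a,\ N_x\le2\nu_x/\eta\}$ has probability at least $\eta/2$. Deleting helper $j$ can only decrease $\hat A$ and $N_x$. So the corresponding event for the other helpers also has probability at least $\eta/2$, and it is independent of $X_j$. On that event,
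$$N_x\le1+2\nu_x/\eta,\qquad \hat A\le a+A^{(j)},\qquad\text{where }A^{(j)}=\frac1r\int_0^1H_j(t\mathbf 1)\,dt.$$
Since $A^{(j)}\le\hat A$ always, it follows that
$$\phi^x\ge\frac\eta2\sum_j\frac{H_j(x\mathbf 1)}{r(1+2\nu_x/\eta)(a+A^{(j)})}\ge\frac\eta2\cdot\frac{N_x}{r(1+2\nu_x/\eta)(a+\hat A)}.\tag{14}$$

Let $J=\{x\in[0,1]:\nu_x\ge4/\eta\}$. Call $x$ *deficient* if $x\in J$ and $N_x<\nu_x/2$. As $N_x$ is a sum of independent indicators, Chebyshev's inequality bounds the probability of this by $4/\nu_x\le\eta$.

If $N_x\ge1$ and $x$ is not deficient, then $\nu_x\le4N_x/\eta$, and so $1+2\nu_x/\eta\le9N_x/\eta^2$. By (14), we have $G^x\le36\eta^{-3}\phi^x$ unless $\hat A<a$ or $x$ is deficient. We bound the contribution of each exception to $m_0$.

The first exception is empty if $a=1$. If $a>1$, it contributes at most $\eta$, while $m_0\ge\Pr[\hat A\ge a]\ge1-\eta$. Its contribution is therefore at most $2\eta m_0$.

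For the second exception, we may assume $b=|J|/r>0$. Let $F$ be the deficient fraction of $J$, so that $\mathbb EF\le\eta$. Let $d\le Fb$ be $1/r$ times the measure of the deficient points with $N_x\ge1$. Every nondeficient point of $J$ has $N_x\ge1$, so $A\ge(1-F)b+d$. Consequently,
$$\int_{\text{deficient}}G^x\,dx=\frac d{\hat A}\le F\min(1,b),\qquad m_0\ge(1-\eta)\min(1,b).$$
This exception also contributes at most $2\eta m_0$. Averaging over $X_0$ in (13) proves the lemma.

### C. Proof of Proposition 1

It suffices to treat one request with $m>0$. Indeed, (1) is a weighted sum $\sum_\alpha w_\alpha P_\alpha$, in which local hits are constant terms. Bound (6) is linear. Bound (5) passes to the sum because Cauchy–Schwarz gives
$$\frac{\mathcal P(\mathbf 1)^2}{\mathcal P(\mathbf S)}\le\sum_{\alpha:P_\alpha(\mathbf 1)>0}w_\alpha\frac{P_\alpha(\mathbf 1)^2}{P_\alpha(\mathbf S)}.$$

*Proof of (5).* Fix $\mathbf s$ and put $\Phi_{\mathbf s}=\int_0^1\phi(t\mathbf s)\,dt$. For $\kappa>0$, Lemma 1 shows that $\psi=\min(\kappa\phi,1/r)$ is at most $H/r$. Apply the inequality $\min(x,b)\ge x-x^2/(4b)$ twice:
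$$P(\mathbf s)\ge\mathbb E\min\Big(1,\int_0^1\psi(t\mathbf s)\,dt\Big)\ge\mathbb E\psi-\frac{\kappa^2}4\mathbb E\Phi_{\mathbf s}^2\ge\kappa m-\frac{\kappa^2}4\big(2m+\mathbb E\Phi_{\mathbf s}^2\big).$$
Optimizing over $\kappa$ gives $m/P(\mathbf s)\le2+\mathbb E\Phi_{\mathbf s}^2/m$. By stationarity and (4),
$$\mathbb E\Phi_{\mathbf S}^2\le\frac2s\int_0^s\mathbb E[\phi\cdot\phi(t\mathbf V)]\,dt\le\Big(20+\frac{4L}s\Big)m.$$
This proves (5).

*Proof of (6).* Take $G'$ from Lemma 2, and define
$$\tilde G=\eta\int_0^{1/\eta}G'(t\mathbf 1)\,dt,\qquad \Psi=\int_0^1G'(t\mathbf S)\,dt,\qquad \tilde\Psi=\int_0^1\tilde G(t\mathbf S)\,dt.$$
Then $\Psi\le A_{\mathbf S}$, and (3) gives $\tilde\Psi\le1+\eta$. We show that $\Psi$ is close to $\tilde\Psi$.

Shifts act continuously on path space and preserve the law, so they act continuously on $L^2$. By Bochner's theorem, there is a finite positive measure $\sigma$ with
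$$\mathbb E[G'\cdot G'(\mathbf z)]=\int\exp(\mathrm i\,\mathbf z\cdot\zeta)\,d\sigma(\zeta).$$
Writing $\chi(y)=\int_0^1\exp(\mathrm ity)\,dt$, we obtain
$$\mathbb E(\Psi-\tilde\Psi)^2=\int|1-\chi(\mathbf 1\cdot\zeta/\eta)|^2\;\mathbb E|\chi(s\mathbf V\cdot\zeta)|^2\,d\sigma(\zeta).\tag{15}$$

Fix $\zeta$, and put $Y=\mathbf V\cdot\zeta$ and $a=\frac12\min(1,|\mathbb EY|)$. Since $|1-\chi(y)|\le\min(2,|y|/2)$ and $|\mathbb EY|\ge|\mathbf 1\cdot\zeta|$, the first factor in (15) is at most $4a^2/\eta^2$. Also $|\chi(y)|^2\le5/(1+y^2)$. We claim that
$$a^2\,\mathbb E\frac1{1+s^2Y^2}\le\frac5s\,\mathbb E\frac1{1+Y^2}.\tag{16}$$

The claim is trivial if $a=0$, so by symmetry assume $\mathbb EY>0$. As a sum of independent uniform variables, $Y$ has a log-concave density $f$ that is symmetric about its mean. Hence $f$ is nondecreasing below $2a$. The event $|Y|\le a$ contributes to $\mathbb E(1+s^2Y^2)^{-1}$ at most
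$$\frac{\pi f(a)}s\le\frac\pi{sa}\Pr[a\le Y\le2a]\le\frac{2\pi}{sa}\,\mathbb E\frac1{1+Y^2}.$$
On $|Y|>a$, we have $(1+s^2Y^2)^{-1}\le(1+a^{-2})s^{-2}(1+Y^2)^{-1}$. Since $2\pi a+1+a^2<5$ and $s\ge1$, (16) follows.

Now use $(1+Y^2)^{-1}=\int_0^\infty\exp(-t)\cos(tY)\,dt$, then $G'\le36\eta^{-3}\phi$, and then (4):
$$\mathbb E(\Psi-\tilde\Psi)^2\le\frac{100}{\eta^2s}\int_0^\infty\exp(-t)\,\mathbb E[G'\cdot G'(t\mathbf V)]\,dt\le K\eta^{-8}\,\frac{1+L}s\,m.$$
Finally,
$$\min(1,\Psi)\ge\frac{\Psi-(\Psi-1-2\eta)^+}{1+2\eta},\qquad (\Psi-1-2\eta)^+\le(\Psi-\tilde\Psi-\eta)^+\le\frac{(\Psi-\tilde\Psi)^2}{4\eta}.$$
With Lemma 2, these give
$$\mathbb EP(\mathbf S)\ge\Big[1-6\eta-K\eta^{-9}\,\frac{1+L}s\Big]m.$$
Choose $\eta=((1+L)/s)^{1/10}$ if this is at most $1/2$. Otherwise (6) is trivial for $K\ge2$.

### D. Proof of Lemma 4

Put $\alpha_l=l^2/(p-l)^2$ for $1\le l<p$, $\alpha_p=0$, and $\alpha_{p+l}=-\alpha_l$ for $1\le l\le p$. For $a/n=\sum_{l=1}^{2p}\delta_l2^{-l}$ with binary digits $\delta_l$, define
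$$\tau_a=\sum_{l=1}^{2p}\alpha_l\delta_l2^{-l}.$$
Since $|\alpha_l|\le l^2$, we have $|\tau_a|\le6$.

We have $a/n-\vartheta\tau_a=\sum_l(1-\vartheta\alpha_l)\delta_l2^{-l}$. Grouping the indices $a$ by their first $q$ digits gives, for $0\le q\le2p$,
$$|E_\vartheta|\le\sum_{i=1}^{2p-q}|1-\vartheta\alpha_{q+i}|\,2^{-i}+2(1+|\vartheta|)\,2^{q-2p}.\tag{17}$$

Let $x=p/(1+\sqrt{|\vartheta|})$ and $d=\min(x,p-x)$. Then $|\vartheta|=(p-x)^2/x^2$ and $1/d\le2\mu(\vartheta)/p$. The lemma is trivial if $d<1$, so assume $d\ge1$. Choose $q=\lfloor x\rfloor$ if $\vartheta>0$, and $q=p+\lfloor x\rfloor$ if $\vartheta<0$.

For the $i$th term of the sum, write $l=\lfloor x\rfloor+i$, so that $0<l-x\le i$. When $l<p$,
$$\vartheta\alpha_{q+i}=\Big(\frac lx\cdot\frac{p-x}{p-l}\Big)^2.\tag{18}$$

- If $i\le d/2$, then $l<p$, and (18) lies between $1$ and $\big(\frac{1+i/d}{1-i/d}\big)^2\le1+16i/d$.
- If $i>d/2$ and $l<p$, both fractions in (18) are at most $1+i$. Hence $|\vartheta\alpha_{q+i}|\le(1+i)^4$.
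- If $l\ge p$, then $d\le p-x\le i$. Hence $|\vartheta\alpha_{q+i}|\le(p-x)^2(p/x)^2\le(1+i)^4$.

In every case, $|1-\vartheta\alpha_{q+i}|\le4i(1+i)^4/d$, so the sum in (17) is at most $K/d$. The last term of (17) is at most $2(1+(p-x)^2)\,2^{-(p-x)}\le K/d$. This proves the lemma.

### E. Proof of Proposition 2

We use the standard stationary version of a concatenation of independent, identically distributed cycles of finite mean length [11]. The cycle covering the origin is biased by its length, and the origin is uniform in it. The law of this version is the long-run time average of the laws of the shifted ordinary concatenation. The mean number of cycles of a type $\mathcal E$ that meet an interval of length $x$ is
$$\mathbb E[(x+\Lambda)\mathbb 1_{\mathcal E}]\,/\,\mathbb E\Lambda.\tag{19}$$

By (8) and Lemma 3, users $0$ and $j$ are in contact at time $t$ exactly when the point
$$(u,\;y_0-y_j+\omega\theta_ju),\qquad u=s_jt,\tag{20}$$
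lies in a band of helper $j$.

*Proof of (i).* Define the *reference timeline* of a cycle to have the contacts $[U_l+\Xi_{l-1},\,U_l+\Xi_l]$. In a concatenation of reference timelines, contacts arrive as a Poisson process on the clock that counts only time out of contact. The concatenation is therefore the two-state Markov process with rates $\lambda^C,\lambda^I$, and its stationary version is the exponential timeline.

Fix $y\in\mathbb T$, and consider the section of the bands at height $y$.

In a regular cycle, $y$ almost surely belongs to exactly one arc $a$. Its relative position $z$ in that arc is uniform, and $b_a$ is uniform given $a$ and $z$. The section is thus one contact of duration $\xi_1$, whose start $h(1+b_a+z)$ is uniform on $[h,\ell-h]$. This is also the law of $U_1$ given regularity and $\xi_1$.

In an irregular cycle, condition on $q$, the intervals $J_l$ and the marks. Both irregularity and the minimality of $q$ are determined by the marks and the counts in the level-$q$ partition. Hence the $U_l$ are conditionally independent and uniform on the $J_l$. The section at height $y$ replaces them by new independent uniform points of the same intervals.

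In both cases, the section and the reference timeline have the same law, jointly with $\Lambda$. So the stationary section at any fixed height is an exponential timeline. Under a common factor, (20) traverses the section at height $y_0-y_j$ at speed $s$. The phases are independent of the $Z_j$, which are independent of each other, and (i) follows.

*Proof of (ii).* The parameter choices give
$$\ell\le\beta^{-1/3},\qquad \lambda^I\ell\le\beta^{-1/3},\qquad 3\beta^{1/3}\le M+2\le50\beta^{1/3},\qquad \lambda^Ch\ge\beta^{1/3}/50.$$
A cycle is irregular and nonempty with probability at most
$$\lambda^I\ell\Big(\lambda^I\ell+\frac2{M+2}+\exp(-\lambda^Ch)\Big)\le52\,\lambda^I\ell\,\beta^{-1/3}.$$
Also $\mathbb E\Lambda\ge\ell$ and $\mathbb E\Xi_\nu=\lambda^I\ell/\lambda^C\le\lambda^I\ell/\beta$. By (19), the mean number of such cycles meeting $[0,s_j]$ is at most $Ks_j\lambda^I\beta^{-1/3}$.

A cycle is regular with probability at most $\lambda^I\ell$, and it then has length at most $2$. The mean number of regular cycles meeting $[0,s_j]$ is therefore at most $3s_j\lambda^I$.

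Consider one such regular cycle, beginning at $u_*$, and condition on everything except its uniform angle $Y$. Put $\vartheta=\theta_j/\epsilon$ and $\tau=(u-u_*-h)/(Mh)$. The line (20) takes the form $y=y_*+\vartheta\tau$, where $y_*$ does not depend on $Y$.

On band $a$ we have $b_a/M\le\tau\le(b_a+2)/M$. By (7), every point of this band satisfies
$$y-Y-\frac an\in\Big[0,\frac1n\Big]\pmod 1,\qquad \Big|\tau-\tau_a-\frac BM+c_a\Big|\le\frac1n,$$
where $c_a\in\{-6,\dots,7\}$ is the integer quotient discarded in (7). So the line can meet a band of this cycle only if $y_*-Y$ lies, modulo $1$, in one of the $14$ sets
$$E_\vartheta+\vartheta(c-B/M),\qquad c=-6,\dots,7.$$
By Lemma 4, this has probability at most $K\mu(\vartheta)/p$.

A union bound over the cycles now bounds the meeting probability by
$$Ks_j\lambda^I\big(\mu(\vartheta)/p+\beta^{-1/3}\big).$$
Since $p\ge(\log_2\beta)/12$, $\mu\ge1$ and $\beta^{-1/3}\le3/\ln\beta$, part (ii) follows.

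## References

[1] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility increases the data offloading ratio in D2D caching networks," in *Proc. IEEE ICC*, 2017, arXiv:1702.05880.

[2] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Exploiting mobility in cache-assisted D2D networks: Performance analysis and optimization," arXiv:1806.04069, 2018.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," arXiv:1606.05282, 2016.

[4] C. Jarray and A. Giovanidis, "The effects of mobility on the hit performance of cached D2D networks," arXiv:1603.02927, 2016.

[5] K. J. Falconer, "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.*, vol. 53, pp. 48–64, 1986.

[6] E. Sawyer, "Families of plane curves having translates in a set of measure zero," *Mathematika*, vol. 34, pp. 69–76, 1987.

[7] U. Keich, "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, pp. 213–221, 1999.

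[8] C. J. Bishop, "Another Besicovitch–Kakeya set," manuscript, Stony Brook University.

[9] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, pp. 1–22, 1977.

[10] P. Mattila, "Orthogonal projections, Riesz capacities, and Minkowski content," *Indiana Univ. Math. J.*, vol. 39, pp. 185–198, 1990.

[11] H. Thorisson, *Coupling, Stationarity, and Regeneration*. Springer, 2000.
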